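\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defi}[prop]{Definition}
\newtheorem{exam}[prop]{Example}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rem}{Remark}

\title{\bf Optimal Blind MCMC on Cones\\ of Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
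A Metropolis--Hastings proposal for a covariance or precision matrix is \emph{blind} if it is chosen without knowledge of the scale matrix of the target. We determine how fast blind algorithms can be, on the cone of $q\times q$ positive definite matrices and on the subcone defined by any decomposable graph. We introduce the `column walk', which performs random column operations on the Cholesky factor. Its spectral gap is at least of order $1/d$, where $d$ is the dimension of the cone. This holds uniformly over the graph and the scale matrix, for $G$-Wishart targets and for non-conjugate targets that are well conditioned in some unknown basis. We prove that no blind proposal has a better worst-case order. We also prove that no affine-invariant blind proposal is optimal: whatever the target, its mean squared jump in a correlation coefficient is $O(q^{-3})$. On heavy-tailed Inverse-Wishart targets, MpCN, the geodesic walk and the Dikin walk therefore have relaxation time at least of order $q^3$ under any tuning, against $O(q^2)$ for the column walk. This is an MCMC counterpart of the theorem of James and Stein on covariance estimation.
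\end{abstract}

\noindent{\it Keywords:} Spectral Gap; Minimax Optimality; Affine Invariance; $G$-Wishart Distribution.

\section{Introduction}
\label{sec:intro}

Covariance and precision matrices are parameters of most multivariate Bayesian models. Common priors include the Wishart and Inverse-Wishart laws, their scaled and hierarchical versions \citep{BMM,HW}, and the $G$-Wishart law for graphical models \citep{Rov}. When the posterior density can only be evaluated pointwise, it is natural to use a Metropolis--Hastings algorithm whose proposal preserves positive definiteness and takes its scale from the current state.

\citet{BK} began a systematic study of such blind algorithms. They proved that Random-Walk Metropolis (RWM) and preconditioned Crank--Nicolson are not geometrically ergodic on Inverse-Wishart targets. They then introduced the affine-invariant MpCN algorithm and verified part of a drift condition for it. Their concluding section asks for algorithms on the cones of graphical models, and about scalability in the dimension $q$. We address the design problem behind these questions: how fast can a blind algorithm be, and which algorithm achieves that rate? We obtain four results.

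(i) We construct a blind proposal, the column walk, on the cone of any decomposable graph. Its spectral gap is at least $c\,\kappa^{-7/2}/d$ on a class of targets with condition number $\kappa$ in an \emph{unknown} basis (Theorem~\ref{th:main}). Here $d$ is the number of free entries of the matrix. $G$-Wishart laws have $\kappa=1$, however ill conditioned their scale matrix is.

(ii) On every decomposable graph, every blind proposal has worst-case gap at most $5/d$ over $G$-Wishart targets (Theorem~\ref{th:all}). The column walk is therefore minimax optimal up to a universal constant.

(iii) Affine-invariant blind proposals obey a speed limit of order $q^{-3}$ that holds for \emph{every} target (Theorem~\ref{th:inv}). For fixed shape parameter and $\kappa$, they lose a factor of at least order $q$ to the column walk on each target of the class in (i) on the full cone.

(iv) The gap of the column walk is at least $c/d$ times that of any conjugate data augmentation sampler, although it does not use the augmentation. It is geometrically ergodic for all proper Wishart and Inverse-Wishart laws (Corollaries~\ref{cor:mix} and~\ref{cor:wishart}).

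Earlier convergence results are either qualitative or concern a particular proposal. \citet{Kam} proves geometric ergodicity of MpCN on vector spaces, and \citet{Said} does so for isotropic Metropolis chains with light-tailed targets on symmetric spaces. \citet{ALPW} obtain a gap of order $1/(\kappa d)$ for RWM on $\RR^d$ when the well-conditioning basis is known. \citet{Jiang} analyses the geodesic walk under a global smoothness condition that Wishart targets do not satisfy. The closest bound known to us is that of \citet{KV} for the Dikin walk. Their Theorems 1 and 1.4 give $O(q^3)$ iterations from a warm start for Wishart targets with fixed shape parameter $\delta>2$; see \citet{CK} for truncated cones. Result (iii) shows that no affine-invariant blind proposal has a relaxation time of smaller order, and result (i) reduces it to $q^2$.

\citet{JS} showed that covariance estimators equivariant under the full linear group are not minimax, while the best estimator equivariant under the triangular group is. That theorem suggested the present work. The column walk also has only triangular symmetry. Its analysis is difficult because its directions of motion depend on the state and can be nearly linearly dependent. We order the variables so that these directions can be averaged out of the calculation.

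Section~\ref{sec:measures} defines the targets and Section~\ref{sec:methods} the algorithms. Section~\ref{sec:limits} proves the negative results and Section~\ref{sec:walk} the positive ones. Section~\ref{sec:conclude} lists what remains open. Technical lemmas are proved in the appendices.

\textbf{Notation:} $M(p,q)$ is the set of real $p\times q$ matrices and $P^+(q)$ the set of $q\times q$ positive definite ones. We write $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order and $A_{[k]}$ for the leading $k\times k$ block of $A$. Vectors and matrices indexed by a subset of $\{1,\dots,q\}$ are padded with zeros when necessary. Cholesky factors are lower triangular with positive diagonal. The letters $c,C$ denote positive universal constants that may change between occurrences.

\section{Measures on Matrix Cones}
\label{sec:measures}

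\subsection{Cholesky Coordinates}

Let $G$ be a decomposable graph on $\{1,\dots,q\}$ with edge set $E$. We label the vertices in a perfect elimination order, so that each set
\[
N_j:=\{i>j:\{i,j\}\in E\}
\]
is complete. Put $w_j:=|N_j|$ and $d:=q+|E|=\sum_j(1+w_j)$. Let $P_G$ be the cone of $K\in P^+(q)$ with $K_{ij}=0$ whenever $i\ne j$ are not adjacent. For the complete graph, $P_G=P^+(q)$.

Let $T_G$ be the set of lower triangular matrices $L$ with positive diagonal whose $j$th column, denoted $\ell_j$, is supported on $\{j\}\cup N_j$. The map $L\mapsto K=LL^\top$ is a bijection from $T_G$ to $P_G$, and Lebesgue measures on the free entries are related by
\begin{equation}
\label{eq:jac}
\dif K=2^q\prod_{j}L_{jj}^{w_j+1}\,\dif L;
\end{equation}
see \citet{Rov}. We identify $K$ with $L$ throughout.

\subsection{Target Distributions}

Following the upcasting idea of \citet{BK}, we place our assumptions on a function of an unrestricted matrix.

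\begin{defi}
\label{def:class}
Let $\delta>0$ and $\kappa\ge1$. The class $\cC_G(\delta,\kappa)$ consists of the laws
\[
\Pi(\dif K)\propto\det(K)^{(\delta-2)/2}\,e^{-\Psi(K)}\,\dif K,\qquad K\in P_G,
\]
where $\Psi$ is a function on positive semidefinite matrices such that $V(X):=\Psi(XX^\top)$ is $C^2$ on $M(q,q)$ and, for some $D\in P^+(q)$,
\begin{equation}
\label{eq:class}
\tr(H^\top DH)\le\nabla^2V(X)[H,H]\le\kappa\,\tr(H^\top DH),\qquad X,H\in M(q,q).
\end{equation}
We call $D$ a scale matrix of $\Pi$. For the complete graph we write $\cC_q(\delta,\kappa)$.
\end{defi}

No condition is imposed on $D$. Note that $V$ is even in each column of $X$. Also, if $K\sim\Pi\in\cC_q(\delta,\kappa)$ with scale $D=R^\top R$, then the law of $RKR^\top$ lies in the same class and has scale $I_q$.

\begin{exam}
The $G$-Wishart law $W_G(\delta,D)$ has $\Psi(K)=\tr(DK)/2$, so $\kappa=1$. For the complete graph it is the Wishart law $W_q(\delta+q-1,D^{-1})$, and $K^{-1}$ is Inverse-Wishart. The variances $(K^{-1})_{ii}$ then have moments only of order below $\delta/2$.
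\end{exam}

\begin{exam}
\label{ex:ell}
Take the prior $W_G(\delta_0,D_0)$ and independent observations $y_1,\dots,y_n$ with elliptical density proportional to $\det(K)^{1/2}\exp\{-\varrho(y^\top Ky)\}$. Suppose that $v\mapsto\varrho(|v|^2)$ is $C^2$ with Hessian between $I_q$ and $\kappa I_q$, as for $\varrho(s)=s/2+(\kappa-1)\sqrt{1+s}$. For every $n$ and every data set, the posterior lies in $\cC_G(\delta_0+n,\kappa)$, with $D=D_0+\sum_ky_ky_k^\top$.
\end{exam}

The class is stable under the following operation.

\begin{lem}
\label{lem:cond}
Let $K\sim\Pi\in\cC_G(\delta,\kappa)$ with scale $D$. Let $0\le j<q$, and let $N\subseteq\{j+1,\dots,q\}$ be a complete set of size $w\ge1$. Then
\[
\Phi:=\big((K^{-1})_{NN}\big)^{-1}
\]
is a function of $\ell_{j+1},\dots,\ell_q$. Its law given $\ell_1,\dots,\ell_j$ is a mixture of laws in $\cC_w(\delta,\kappa)$ with scale $D_{NN}$.
\end{lem}

\begin{proof}
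Let $K'=\sum_{k>j}\ell_k\ell_k^\top$, viewed as a matrix indexed by $\{j+1,\dots,q\}$. Its inverse is the trailing block of $K^{-1}$. Hence, with $A=\{j+1,\dots,q\}\setminus N$,
\[
\Phi=K'_{NN}-K'_{NA}(K'_{AA})^{-1}K'_{AN},
\]
which gives the first claim. By \eqref{eq:jac}, applied to $G$ and to the induced subgraph, $K'$ has conditional density proportional to $\det(K')^{(\delta-2)/2}e^{-\Psi(K)}$.

Condition also on the entries of $K'$ outside $N\times N$. Since $N$ is complete, $\Phi$ is a translate of the free block $K'_{NN}$ and ranges over $P^+(w)$. We have $\det K'=\det K'_{AA}\det\Phi$. The matrix $K-\Phi$ is now fixed, positive semidefinite and of rank at most $q-w$, so it equals $YY^\top$ with $Y\in M(q,q-w)$. Thus $\Phi$ has density proportional to $\det(\Phi)^{(\delta-2)/2}e^{-\Psi(YY^\top+\Phi)}$. Finally, $\Psi(YY^\top+XX^\top)=V([Y,X])$ satisfies \eqref{eq:class} in $X\in M(w,w)$ with scale $D_{NN}$.
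\end{proof}

\subsection{Standardisation}
\label{sec:standard}

The following coordinates depend on $D$ and are used only in proofs. Factor the block of $D$ on $\{j\}\cup N_j$ as $R_j^\top R_j$, with $R_j$ lower triangular with positive diagonal. Its trailing $w_j\times w_j$ block $\tilde R_j$ satisfies $\tilde R_j^\top\tilde R_j=D_{N_jN_j}$. Set
\[
u_j=(t_j,z_j):=R_j\ell_j\in(0,\infty)\times\RR^{w_j},\qquad
\nu_{ji}:=\delta+w_j-i,\quad 0\le i\le w_j.
\]
The map $L\mapsto u=(u_1,\dots,u_q)$ is linear, $t_j$ is proportional to $L_{jj}$, and $|u|^2=\tr(L^\top DL)$. By \eqref{eq:jac} and \eqref{eq:class}, $u$ has density proportional to $e^{-U}$, where
\begin{equation}
\label{eq:U}
U(u)=V(u)-\sum_j(\nu_{j0}-1)\log t_j,\qquad I_d\preceq\nabla^2V\preceq\kappa I_d.
\end{equation}
Here $V$, now written as a function of $u$, is defined on all of $\RR^d$ and is even in each $u_j$. Under $W_G(\delta,D)$ the variables $t_j\sim\chi_{\nu_{j0}}$ and $z_j\sim N(0,I_{w_j})$ are all independent.

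\section{Blind MCMC Methods}
\label{sec:methods}

Let $Q$ be a Markov kernel and $\Pi$ a target. In stationarity, the accepted moves of the Metropolis--Hastings algorithm are described by the measure
\[
J(\dif x,\dif y):=\Pi(\dif x)Q(x,\dif y)\wedge\Pi(\dif y)Q(y,\dif x);
\]
see \citet{Tie}. It is symmetric, and its marginals are dominated by $\Pi$. The Dirichlet form and the spectral gap are
\[
\cE_{Q,\Pi}(f):=\tfrac12\int\big(f(x)-f(y)\big)^2J(\dif x,\dif y),\qquad
\Gap(Q,\Pi):=\inf_f\frac{\cE_{Q,\Pi}(f)}{\Var_\Pi(f)},
\]
with the infimum over non-constant $f\in L^2(\Pi)$. The relaxation time is $1/\Gap$. Any other reversible acceptance rule for $Q$ gives a smaller $J$, so our negative results apply to it too.

A blind proposal may depend on $G$ and $\delta$, but on no other feature of the target. In particular, the same $Q$ is used for every scale matrix $D$.

\subsection{Affine-Invariant Proposals}

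A kernel $Q$ on $P^+(q)$ is \emph{affine-invariant} if $Q(gSg^\top,gAg^\top)=Q(S,A)$ for all $S$, all Borel sets $A$ and all invertible $g$. The property is preserved by the change of variable $S\mapsto S^{-1}$. Examples are MpCN with any tuning parameters \citep[Section 3.3]{BK}, the proposal $W_q(m,S/m)$, and the geodesic walk for the metric $\|S^{-1/2}\dif S\,S^{-1/2}\|_F$. Another is the Dikin walk for any multiple of the barrier $-\log\det$, when proposals outside the cone are counted as staying put.

\subsection{The Column Walk}

For each $j$, let $B_j$ be the Cholesky factor of $((K^{-1})_{N_jN_j})^{-1}$, with columns $b_{j1},\dots,b_{jw_j}$. Define the weights
\[
\theta_{ji}:=(\nu_{j0}/\nu_{ji})^{1/2},\qquad \Theta:=\sum_{j=1}^q\sum_{i=0}^{w_j}\theta_{ji}.
\]
For $\delta\ge1$ we have $\theta_{ji}^2\le(w_j+1)/(w_j+1-i)$, and therefore
\begin{equation}
\label{eq:Theta}
\Theta\le2d.
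\end{equation}

\begin{defi}
The column walk proposal $Q_\delta$ selects a pair $(j,i)$ with probability $\theta_{ji}/\Theta$, draws $s\sim N(0,1/\nu_{ji})$, and changes only the $j$th column of $L$:
\begin{equation}
\label{eq:walk}
\ell_j'=e^{s}\ell_j\quad\text{if }i=0,\qquad\qquad \ell_j'=\ell_j+s\,b_{ji}\quad\text{if }i\ge1.
\end{equation}
\end{defi}

\begin{prop}
\label{prop:rev}
The kernel $Q_\delta$ is reversible with respect to $\xi(\dif L):=\prod_jL_{jj}^{-(w_j+1)}\dif L$. For a target with positive Lebesgue density $\pi(K)$, the acceptance probability is
\[
\min\Big\{1,\,e^{2(w_j+1)s}\,\frac{\pi(K')}{\pi(K)}\Big\}\quad\text{if }i=0,\qquad
\min\Big\{1,\,\frac{\pi(K')}{\pi(K)}\Big\}\quad\text{if }i\ge1.
\]
The resulting Markov operator is positive on $L^2(\Pi)$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:cond}, $b_{ji}$ does not depend on $\ell_j$. Hence, for fixed $(j,i)$, the maps \eqref{eq:walk} form a one-parameter group on $T_G$ that preserves $\xi$. Reversibility follows since $s$ has a symmetric law. By \eqref{eq:jac}, $\dif\Pi/\dif\xi\propto\pi(K)\prod_jL_{jj}^{2(w_j+1)}$, which gives the acceptance probability. On each orbit of the group, the update is RWM on $\RR$ with Gaussian increments. This is a positive operator \citep{Bax}, and so is any mixture of such operators.
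\end{proof}

The chain thus converges in $L^2(\Pi)$ at rate $(1-\Gap)^n$. It is irreducible, so a positive gap also gives geometric ergodicity \citep{RR}.

\begin{rem}
For the complete graph, $b_{ji}=\ell_{j+i}$. The walk rescales a column of $L$ or adds to it a multiple of a later column. It commutes with $K\mapsto gKg^\top$ for lower triangular $g$ with positive diagonal. For a Wishart target an iteration costs $O(q)$ operations if $DL$ is stored, and in Example~\ref{ex:ell} it costs $O(q+n)$. An MpCN iteration costs order $q^3$ with standard linear algebra.
\end{rem}

\begin{rem}
\citet{DLR} also update a Cholesky factor, but one entry at a time and with a fixed step size. Taking the direction of a move from another part of the state goes back to adaptive direction sampling \citep{GRG}.
\end{rem}

\section{Limits on the Efficiency of Blind Proposals}
\label{sec:limits}

\subsection{Arbitrary Proposals}

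The first result makes no assumption on $Q$. In particular, it allows arbitrarily long jumps.

\begin{theo}
\label{th:all}
Let $G$ be decomposable and $\delta\ge1$. For every Markov kernel $Q$ on $P_G$,
\[
\inf_{D\in P^+(q)}\Gap\big(Q,W_G(\delta,D)\big)\le\frac5d.
\]
For the complete graph with $q\ge2$, the same holds for all $\delta>0$.
\end{theo}

\begin{proof}
We average over $D$ with respect to a nearly flat prior. Identify $L\in T_G$ with $x=(\tau,\beta)\in\RR^d$, where $\tau_j=\log L_{jj}$ and $\beta_j=(L_{ij}/L_{jj})_{i\in N_j}$. Consider scales $D=(L^0L^{0\top})^{-1}$, where $L^0\in T_G$ has coordinates $\vartheta=(\tau^0,\beta^0)$. In the inner product defined by $D$, the $j$th column of $L^0$ is a unit vector orthogonal to all vectors supported on $\{j+1,\dots,q\}$. Hence the coordinates $u=u_\vartheta(x)$ of Section~\ref{sec:standard} are
\begin{equation}
\label{eq:pivot}
t_j=e^{\tau_j-\tau_j^0},\qquad z_j=e^{\tau_j}\tilde R_j(\beta_j-\beta_j^0),
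\end{equation}
where $\tilde R_j$ is a continuous function of $(\tau^0_k,\beta^0_k)_{k>j}$. Let $\rho_j$ be the $\chi_{\nu_{j0}}$ density and $\varphi$ a standard normal density. The Lebesgue density of $x$ under $\Pi_\vartheta:=W_G(\delta,D)$ is
\[
p_\vartheta(x)=\prod_j t_j\rho_j(t_j)\,\varphi(z_j)\,e^{w_j\tau_j}\det\tilde R_j.
\]
Integration in the order $\beta_1^0,\tau_1^0,\beta_2^0,\tau_2^0,\dots$ gives $\int p_\vartheta(x)\,\dif\vartheta=1$ for every $x$.

As a function of $L$, $p_\vartheta$ is proportional to $\prod_jL_{jj}^{\delta+2w_j}e^{-|u|^2/2}$. Given $x$ and $y$, let $m$ correspond to the average of their Cholesky factors, and put $\Delta_\vartheta=|u_\vartheta(x)-u_\vartheta(y)|^2$. Since $u$ is linear in $L$,
\[
\sqrt{p_\vartheta(x)p_\vartheta(y)}\le p_\vartheta(m)\,e^{-\Delta_\vartheta/8}.
\]
The point $m$ does not depend on $\vartheta$. Therefore, for all $x,y$,
\begin{equation}
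\label{eq:mid}
\int\Delta_\vartheta\sqrt{p_\vartheta(x)p_\vartheta(y)}\,\dif\vartheta\le\sup_{s\ge0}se^{-s/8}=8/e.
\end{equation}

Fix $\varepsilon>0$. We claim that there are bounded boxes $\mathcal A\subset\mathcal X\subset\RR^d$ with $\operatorname{Leb}(\mathcal X)\le(1+\varepsilon)\operatorname{Leb}(\mathcal A)$ and $\Pi_\vartheta(\mathcal X)\ge1-\varepsilon$ for all $\vartheta\in\mathcal A$. Choose $T$ so that, with probability at least $1-\varepsilon$, all $|\log t_j|$ and $|z_j|$ are at most $T$. On this event, \eqref{eq:pivot} gives
\[
|\tau_j-\tau_j^0|\le T,\qquad |\beta_j-\beta_j^0|\le Te^{T-\tau_j^0}\|\tilde R_j^{-1}\|_F.
\]
Choose the sides of $\mathcal A$ in the order $\tau_q,\beta_q,\tau_{q-1},\beta_{q-1},\dots$. At each stage the displacement is bounded in terms of the sides already chosen, so the new side can be taken much longer than this bound. Enlarging each side by its displacement bound gives $\mathcal X$ and proves the claim.

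Let $\mu$ be the average of $\dif x\,Q(x,\dif y)$ and $\dif y\,Q(y,\dif x)$, restricted to $\mathcal X^2$. Its mass is at most $\operatorname{Leb}(\mathcal X)$. Let $J_\vartheta$ be the measure of accepted moves for $\Pi_\vartheta$. The inequality $\min\{pa,p'b\}\le\sqrt{pp'}\,(a+b)/2$ gives
\[
J_\vartheta\le\sqrt{p_\vartheta(x)p_\vartheta(y)}\;\mu\qquad\text{on }\mathcal X^2.
\]
For $\vartheta\in\mathcal A$, the complement of $\mathcal X^2$ has $J_\vartheta$-mass at most $2\varepsilon$. Also $\int\Delta_\vartheta^2\,\dif J_\vartheta\le16\,\EE|u|^4$, and the law of $u$ is free of $\vartheta$.

Let $\gamma$ be the infimum in the statement and $v$ the sum of the variances of the coordinates of $u$. Using these coordinates as test functions gives $2\gamma v\le\int\Delta_\vartheta\,\dif J_\vartheta$. Average over $\vartheta\in\mathcal A$, using \eqref{eq:mid} on $\mathcal X^2$ and Cauchy--Schwarz on its complement:
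\[
2\gamma v\le(1+\varepsilon)\,8/e+\big(32\,\varepsilon\,\EE|u|^4\big)^{1/2}.
\]
Letting $\varepsilon\to0$ yields $\gamma\le4/(ev)$. For $t\sim\chi_\nu$ we have $\operatorname{Cov}(t,t^2)=\EE t$, so $2\nu\Var t\ge(\EE t)^2=\nu-\Var t$. Thus $\Var t\ge1/3$ if $\nu\ge1$, and $v\ge d/3$ if $\delta\ge1$. For the complete graph with $q\ge2$, $v\ge|E|\ge d/3$ for any $\delta$. Since $12/e<5$, the result follows.
\end{proof}

\subsection{Affine-Invariant Proposals}

Write $\corr(S):=S_{12}/\sqrt{S_{11}S_{22}}$.

\begin{theo}
\label{th:inv}
Let $q\ge2$. For every affine-invariant kernel $Q$ and every probability measure $\Pi$ on $P^+(q)$,
\[
\cE_{Q,\Pi}(\corr)\le C\,q^{-3}.
\]
\end{theo}

The proof uses a function that almost every long invariant proposal increases. A reversible chain must decrease it equally often, so long proposals are almost always rejected. This is a quantitative use of the non-amenability of the linear group, in the spirit of \citet{Kes}. We need two estimates, proved in Appendix~\ref{app:haar}.

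\begin{lem}
\label{lem:haar}
Let $q\ge3$ and $m=\lfloor q/2\rfloor$. Let $H$ be diagonal with $\tr H=0$ and $\|H\|_F=r$. Put $Y=Oe^HO^\top$, with $O$ uniform on $\mathrm{SO}(q)$.
\begin{itemize}
\item[(i)] $\PP[\,\det Y_{[m]}\le1\,]\le\exp(-cq\min\{r^2,1\})$.
\item[(ii)] If $r\le1$, then $\EE\,|\corr(LYL^\top)-\corr(LL^\top)|^4\le Cr^4q^{-4}$ for every Cholesky factor $L$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{th:inv}]
Since $|\corr|\le1$, we may assume $q\ge3$. By invariance, the proposal from $S=LL^\top$ can be written as $S'=\lambda\,LOe^HO^\top L^\top$. Here $\lambda>0$, $H$ is diagonal and traceless, $O$ is uniform, and $S$, $O$ and $(\lambda,H)$ are independent. The quantity $r=\|H\|_F$ is the norm of the centred vector of log-eigenvalues of $S^{-1}S'$, so it is symmetric in $(S,S')$. Define
\[
\Lambda(S):=\log\det S_{[m]}-\tfrac mq\log\det S.
\]
Since $L$ is lower triangular, $\Lambda(S')-\Lambda(S)=\log\det(Oe^HO^\top)_{[m]}$. Recall that $J$ is symmetric and dominated by $\Pi(\dif S)Q(S,\dif S')$. By Lemma~\ref{lem:haar}(i), every Borel function $h\ge0$ satisfies
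\begin{equation}
\label{eq:rare}
\int h(r)\,\dif J\le2\int h(r)\,1\{\Lambda(S')\le\Lambda(S)\}\,\dif J
\le2\sup_{s\ge0}h(s)e^{-cq\min\{s^2,1\}}.
\end{equation}
Let $\Delta=\corr(S')-\corr(S)$, which vanishes when $r=0$. By \eqref{eq:rare}, the set $\{r>1\}$ contributes at most $8e^{-cq}$ to $\int\Delta^2\dif J$. On $\{0<r\le1\}$ we use
\[
2\Delta^2\le q\,r^{-4}\Delta^4+r^4/q.
\]
The first term has integral at most $Cq^{-3}$ by Lemma~\ref{lem:haar}(ii). So does the second, by \eqref{eq:rare}.
\end{proof}

\begin{cor}
\label{cor:inv}
Let $q\ge2$. For every affine-invariant $Q$ and every $\Pi\in\cC_q(\delta,\kappa)$,
\[
\Gap(Q,\Pi)\le C\,(\delta+1)\,\kappa^{\delta+1}\,q^{-3}.
\]
\end{cor}

\begin{proof}
By invariance we may assume $D=I_q$. Apply Theorem~\ref{th:inv} to $S=K^{-1}$. We have $\corr(S)=-\corr(\Phi)$, where $\Phi=(S_{[2]})^{-1}$. By Lemma~\ref{lem:cond}, the law of $\Phi$ is a mixture of laws in $\cC_2(\delta,\kappa)$ with scale $I_2$. For each of these, $\tr(\Phi)/2\le\Psi(\Phi)-\Psi(0)\le\kappa\tr(\Phi)/2$. Each therefore dominates $\kappa^{-(\delta+1)}$ times the law $W_2(\delta+1,I_2/\kappa)$. Under this Wishart law the correlation is symmetric, and its square is $\mathrm{Beta}(1/2,\delta/2)$. Hence $\Var\corr(S)\ge\kappa^{-(\delta+1)}/(\delta+1)$.
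\end{proof}

\subsubsection{Example Cases}

\begin{enumerate}
\item For Wishart and Inverse-Wishart targets with $\delta+q-1$ degrees of freedom, MpCN has relaxation time at least $cq^3/(\delta+1)$ under every tuning. The same holds for the geodesic and Dikin walks.
\item \citet{BMM} and \citet{HW} construct priors under which each correlation is uniform on $(-1,1)$. For any target with this property, every affine-invariant blind algorithm has relaxation time at least $cq^3$.
\end{enumerate}

\section{Ergodicity Results for the Column Walk}
\label{sec:walk}

\subsection{Main Results}

\begin{theo}
\label{th:main}
Let $G$ be decomposable, $\delta\ge3$ and $\kappa\ge1$. For every $\Pi\in\cC_G(\delta,\kappa)$,
\[
\Gap(Q_\delta,\Pi)\ge\frac{c}{\kappa^{7/2}\,d}.
\]
In particular, with the supremum taken over all Markov kernels on $P_G$,
\[
\frac cd\le\sup_Q\inf_{D\in P^+(q)}\Gap\big(Q,W_G(\delta,D)\big)\le\frac5d.
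\]
\end{theo}

The upper bound is Theorem~\ref{th:all}, and the lower bound is proved in Section~\ref{sec:proof}.

Because the bound is uniform in the scale matrix, it extends to mixtures. Suppose that $\Pi=\int\Pi_y\,m(\dif y)$. The data augmentation (DA) chain draws $y$ given $K$ and then $K\sim\Pi_y$. Denote its spectral gap by $\gamma_{\mathrm{DA}}$.

\begin{cor}
\label{cor:mix}
If $\Pi_y\in\cC_G(\delta,\kappa)$ for all $y$, with $\delta\ge3$ and arbitrary scale matrices, then $\Gap(Q_\delta,\Pi)\ge c\,\kappa^{-7/2}\gamma_{\mathrm{DA}}/d$.
\end{cor}

\begin{proof}
We use a known decomposition argument \citep{MR,Qin}. Let $Q$ be $\xi$-reversible, and let $\pi,\pi_y$ denote densities with respect to $\xi$. Then $J=\min\{\pi(x),\pi(x')\}\xi(\dif x)Q(x,\dif x')$. The minimum is concave, so $\cE_{Q,\Pi}(f)\ge\int\cE_{Q,\Pi_y}(f)\,m(\dif y)$. The Dirichlet form of the DA chain is $\int\Var_{\Pi_y}(f)\,m(\dif y)$. Hence
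\begin{equation}
\label{eq:mix}
\Gap(Q,\Pi)\ge\gamma_{\mathrm{DA}}\,\inf_y\Gap(Q,\Pi_y),
\end{equation}
and Theorem~\ref{th:main} applies.
\end{proof}

Such mixtures, with $\kappa=1$, arise whenever $K$ is conditionally conjugate given latent variables. Examples are models with missing data, Gaussian random effects or Student-$t$ errors. The latent variables play no part in the algorithm. A fictitious one extends the result to all proper Wishart laws.

\begin{cor}
\label{cor:wishart}
For the complete graph, every $\delta>0$ and every $D\in P^+(q)$,
\[
\Gap\big(Q_{\delta+3},W_G(\delta,D)\big)\ge c\min\{\delta^2,1\}\,q^{-2}.
\]
The same bound holds for the chain $K^{-1}$, whose target is Inverse-Wishart.
\end{cor}

\begin{proof}
Let $K\sim W_G(\delta,D)$ and $y\,|\,K\sim N(0,K^{-1})$. Then $K\,|\,y\sim W_G(\delta+1,D+yy^\top)$. The marginal law of $y$ is that of $Z/\chi_\delta$, with $Z\sim N(0,D)$ independent of $\chi_\delta$. The $y$-component of the DA chain therefore has the transition
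\[
y'=(Z+Z_0\,y)/\chi_{\delta+1},
\]
where $Z$, $Z_0\sim N(0,1)$ and $\chi_{\delta+1}$ are independent. Call its operator $P$. Put $a=\min\{\delta,1\}$ and $s=a/2$. Since $(\log\Gamma)''\ge1$ on $[1/2,1]$,
\[
\lambda:=\EE\,|Z_0/\chi_{\delta+1}|^{s}\le\EE\,|Z_0/\chi_{a+1}|^{s}
=\frac{\Gamma(\frac12+\frac a4)^2}{\Gamma(\frac12)\,\Gamma(\frac12+\frac a2)}\le e^{-a^2/16}.
\]
Let $f$ be bounded, centred and $s$-H\"older. Running two copies of the chain with the same noise gives $|P^nf(y)|\le C_f\lambda^n(|y|^s+\EE|y|^s)$, so $\langle f,P^nf\rangle=O(\lambda^n)$. As $P$ is self-adjoint and positive, the spectral measure of $f$ lies in $[0,\lambda]$; compare \citet{HSV}. Such $f$ are dense among centred functions, so $P$ has gap at least $1-\lambda$. The two components of a DA chain have the same gap \citep{LWK}. Thus $\gamma_{\mathrm{DA}}\ge c\min\{\delta^2,1\}$ for every $D$.

Now apply \eqref{eq:mix} three times with $Q=Q_{\delta+3}$, raising the shape parameter from $\delta$ to $\delta+3$, and use Theorem~\ref{th:main}.
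\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

We work in the coordinates $u$ of Section~\ref{sec:standard}, and $\EE$ denotes expectation under $\Pi$. The proof is by duality. We write a centred function as the divergence of a vector field, and split the field along the directions of the walk. Three lemmas are needed, which are proved in Appendices~\ref{app:adapted}--\ref{app:line}.

For a vector field $e$, put $\nabla^*e:=e\cdot\nabla U-\dv e$. Call $e$ \emph{adapted} if its $j$th block has the form $(\alpha_j,\nabla_{z_j}\psi_j)$, where
\[
\alpha_j=\alpha_j(u_1,\dots,u_{j-1},t_j),\qquad \psi_j=\psi_j(u_1,\dots,u_j)
\]
are smooth and compactly supported in the open domain of the displayed variables.

\begin{lem}
\label{lem:adapted}
The functions $\nabla^*e$, with $e$ adapted, are dense in the space of centred functions in $L^2(\Pi)$. They satisfy $\sum_j\cB_j\le\EE(\nabla^*e)^2$, where
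\[
\cB_j:=\EE\Big[\alpha_j^2+(\nu_{j0}-1)\frac{\alpha_j^2}{t_j^2}+(\partial_{t_j}\alpha_j)^2
+|\nabla_{z_j}\psi_j|^2+\|\nabla^2_{z_j}\psi_j\|_F^2\Big].
\]
\end{lem}

This combines the classical $L^2$ method \citep[see][]{CFM} with an infinitesimal form of triangular transport \citep{BKM}. Triangular transport was applied to Gibbs samplers by \citet{ALZ}.

For $i\ge1$, the move $(j,i)$ translates $z_j$ along $\tilde b_{ji}$, the $i$th column of $\tilde R_jB_j$. Let $a_{ji}^\top$ be the $i$th row of $(\tilde R_jB_j)^{-1}$, and define
\[
\lambda_{ji}:=\nu_{ji}+|\tilde b_{ji}|^2,\qquad
M_j:=\nu_{j0}^{-1/2}\sum_{i=1}^{w_j}\lambda_{ji}^{3/2}\,a_{ji}a_{ji}^\top.
\]
The matrix $M_j$ measures the cost of expressing a vector in the directions of the walk. Its norm can be large. However, the $j$th block of an adapted field depends only on $u_1,\dots,u_j$, so only the following conditional mean matters.

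\begin{lem}
\label{lem:frame}
If $\delta\ge3$, then $\EE[\,M_j\,|\,u_1,\dots,u_j\,]\preceq C\kappa I_{w_j}$.
\end{lem}

The last lemma handles the Metropolis step along one direction.

\begin{lem}
\label{lem:line}
Let $\varpi(\dif s)\propto e^{-h(s)}\dif s$ be a probability measure on $\RR$, where $h$ is $C^2$, convex and minimised at $s_*$. Let $0<\varepsilon\le\sigma$, and assume $h(s)\le h(s_*)+2$ for $|s-s_*|\le\varepsilon/2$. Let $\cE$ be the Dirichlet form of RWM for $\varpi$ with $N(0,\sigma^2)$ increments. Let $\phi$ be $C^1$ with bounded derivative, and assume that $h''$ is bounded or that $\phi$ has compact support. Then, for every bounded measurable $f$,
\[
\Big|\int(\phi h'-\phi')f\,\dif\varpi\Big|^2\le
C\,\frac\sigma\varepsilon\,\cE(f)\int\big[(\phi')^2+(h''+\varepsilon^{-2})\phi^2\big]\dif\varpi.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $f$ be bounded and $e$ adapted. Write $\cE_{ji}$ for the Dirichlet form of the move $(j,i)$ evaluated at $f$. By \eqref{eq:Theta},
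\begin{equation}
\label{eq:sumE}
\sum_{j,i}\theta_{ji}\cE_{ji}=\Theta\,\cE_{Q_\delta,\Pi}(f)\le2d\,\cE_{Q_\delta,\Pi}(f).
\end{equation}
In Steps 1--3 we fix $j$ and omit it from most of the notation.

\emph{Step 1: splitting the field.} Define
\[
\phi_0=\alpha/t,\qquad \eta=\nabla_z\psi-\phi_0z,\qquad \phi_i=a_i\cdot\eta,\quad1\le i\le w.
\]
The Jacobian of $\eta$ in $z$ is the symmetric matrix $H=\nabla_z^2\psi-\phi_0I_w$. Both $\eta$ and $H$ depend only on $u_1,\dots,u_j$. The $j$th block of $e$ is
\[
(\alpha,\nabla_z\psi)=\phi_0\,(t,z)+\sum_{i=1}^w\phi_i\,(0,\tilde b_i).
\]
Let $g_{j0},\dots,g_{jw}$ be the images of these $w+1$ terms under $\nabla^*$. Only derivatives in $u_j$ occur here, and $a_i,\tilde b_i$ do not depend on $u_j$.

Fix the other columns and regard $V$ as a function of $u_j$. It is even, so its gradient vanishes at $0$. Let $z_*$ minimise $V(t,\cdot)$. By \eqref{eq:U},
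\[
\tfrac12(t^2+|z_*|^2)\le V(t,z_*)-V(0)\le V(t,0)-V(0)\le\tfrac12\kappa t^2.
\]
Conditionally on all variables except $z$, integration by parts and strong convexity give $w=\EE[(z-z_*)\cdot\nabla_zV]\ge\EE|z-z_*|^2$. The conditional mean of $|u_j|^2$ is thus at most $2\kappa t^2+2w$. Since $\phi_0$ does not depend on $z$ and $w\le\nu_0\le2(\nu_0-1)$, we obtain
\begin{equation}
\label{eq:budget}
\EE\big[\phi_0^2(\nu_0+|u_j|^2)\big]\le C\kappa\,\cB_j,\qquad
\EE\big[|\eta|^2+\|H\|_F^2\big]\le C\kappa\,\cB_j.
\end{equation}

\emph{Step 2: the scaling move.} On an orbit $y=e^su_j$, the conditional law of $s$ has potential $h(s)=V(y)-(\nu_0+w)s$. We have $g_{j0}=\phi_0h'-\phi_0'$, where primes denote derivatives in $s$, and $\phi_0'=\partial_t\alpha-\phi_0$. Also,
\[
h'=y\cdot\nabla V(y)-(\nu_0+w),\qquad h''=y\cdot\nabla V(y)+\nabla^2V(y)[y,y].
\]
Since $|y|^2\le y\cdot\nabla V(y)\le\kappa|y|^2$, we have $0<h''\le2\kappa|y|^2$, and $|y|^2\le2\nu_0$ at the minimiser $s_*$.

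Take $\sigma=\nu_0^{-1/2}$ and $\varepsilon=(\kappa\nu_0)^{-1/2}$. For $|s-s_*|\le\varepsilon/2$ we have $h''\le11\kappa\nu_0$, so $h(s)\le h(s_*)+2$. Apply Lemma~\ref{lem:line} on each orbit, and integrate over the orbits using Cauchy--Schwarz. With \eqref{eq:budget}, this gives
\begin{equation}
\label{eq:step2}
|\EE[g_{j0}f]|^2\le C\kappa^{1/2}\,\cE_{j0}\;\EE\big[(\partial_t\alpha-\phi_0)^2+\kappa(2|u_j|^2+\nu_0)\phi_0^2\big]
\le C\kappa^{5/2}\,\cB_j\,\cE_{j0}.
\end{equation}

\emph{Step 3: the translation moves.} Let $i\ge1$. On a line $z+s\tilde b_i$ the potential $h$ is the restriction of $V$, so $0<h''\le\kappa\lambda_i$. Again $g_{ji}=\phi_ih'-\phi_i'$, and now
\[
(\phi_i')^2=(a_i^\top H\tilde b_i)^2\le\lambda_i|Ha_i|^2.
\]
Lemma~\ref{lem:line} applies with $\sigma=\nu_i^{-1/2}$ and $\varepsilon=(\kappa\lambda_i)^{-1/2}$, which are constant on the line. Integrating over the lines gives
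\[
|\EE[g_{ji}f]|^2\le C\kappa^{3/2}\,\cE_{ji}\;\nu_i^{-1/2}\,
\EE\big[\lambda_i^{3/2}\big(|Ha_i|^2+(a_i\cdot\eta)^2\big)\big].
\]
The weights were chosen so that $\nu_i^{-1/2}=\theta_{ji}\nu_0^{-1/2}$. By Cauchy--Schwarz in $i$,
\[
\Big(\sum_{i=1}^w|\EE[g_{ji}f]|\Big)^2\le C\kappa^{3/2}\,
\EE\big[\tr(HM_jH)+\eta^\top M_j\eta\big]\sum_{i=1}^w\theta_{ji}\cE_{ji}.
\]
Condition on $u_1,\dots,u_j$ and apply Lemma~\ref{lem:frame}, then \eqref{eq:budget}. The expectation on the right is at most $C\kappa^2\cB_j$. Together with \eqref{eq:step2} and $\theta_{j0}=1$, this yields
\[
\Big(\sum_{i=0}^{w_j}|\EE[g_{ji}f]|\Big)^2\le C\kappa^{7/2}\,\cB_j\sum_{i=0}^{w_j}\theta_{ji}\cE_{ji}.
\]

\emph{Step 4: summation.} We have $\nabla^*e=\sum_{j,i}g_{ji}$. By Cauchy--Schwarz in $j$, Lemma~\ref{lem:adapted} and \eqref{eq:sumE},
\[
|\EE[f\,\nabla^*e]|^2\le C\kappa^{7/2}\,d\;\cE_{Q_\delta,\Pi}(f)\;\EE(\nabla^*e)^2.
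\]
Letting $\nabla^*e$ tend to $f-\EE f$ in $L^2(\Pi)$ gives $\Var_\Pi(f)\le C\kappa^{7/2}d\,\cE_{Q_\delta,\Pi}(f)$. Both sides are continuous on $L^2(\Pi)$, so the inequality extends to unbounded $f$.
\end{proof}

\section{Conclusions and Open Problems}
\label{sec:conclude}

For the targets considered here, the optimal relaxation time of a blind algorithm has the order of the number of unknown parameters. Full affine invariance is a natural way to make an algorithm insensitive to the scale matrix, but it rules out this rate. Triangular invariance gives the same insensitivity and attains it. Several questions remain.

\begin{itemize}
\item[(i)] We treat only decomposable graphs. For other graphs the Cholesky factor has fill-in, and we do not know whether a blind algorithm can have gap of order $1/d$.
\item[(ii)] The dependence on $d$ is sharp, but the exponent $7/2$ of $\kappa$ is unlikely to be. We have not optimised the constants or tested the algorithm numerically.
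\item[(iii)] For Wishart targets with $\delta\ge1$, the proved gain in iterations over invariant proposals has order $q/\delta$. It matters when the dimension is large relative to the sample size. For $\delta\ge q$ we claim only the lower cost per iteration.
\item[(iv)] A spectral gap controls asymptotic variances and mixing from a warm start. Sharp bounds from a fixed initial matrix, and bounds for pseudo-marginal versions, require further work.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:haar}}
\label{app:haar}

(i) By the Cauchy--Binet formula, $\det(Oe^{sH}O^\top)_{[m]}$ is a non-negative combination of exponential functions of $s$. Its logarithm is therefore convex in $s$, and it vanishes at $s=0$. If it is non-positive at $s=1$, it is non-positive on $[0,1]$. Hence it suffices to treat $0<r\le r_0$, for a small universal constant $r_0$.

Let $X=OHO^\top$. Write $X_1$ for its leading $m\times m$ block and $X_2$ for its upper right $m\times(q-m)$ block. For $k\ge2$, the trace norm of $X^k$ is at most $r^k$. Thus
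\[
Y_{[m]}=I_m+X_1+\tfrac12(X_1^2+X_2X_2^\top)+R,
\]
where $R$ has trace norm at most $Cr^3$. Expanding the logarithm gives
\[
|\log\det Y_{[m]}-F(O)|\le Cr^3,\qquad F(O):=\tr X_1+\tfrac12\|X_2\|_F^2.
\]
The traceless symmetric matrices form an irreducible representation of $\mathrm{SO}(q)$ of dimension $(q-1)(q+2)/2$. Hence $X$ is centred and isotropic in that space, and each off-diagonal entry has variance $r^2/((q-1)(q+2))$. It follows that
\[
\EE F=\frac{m(q-m)\,r^2}{2(q-1)(q+2)}\ge\frac{r^2}{10}.
\]
With $P$ the projection onto the first $m$ coordinates, $\tr X_1=\tr(HO^\top PO)$. This is $2r$-Lipschitz in $O$ for the Frobenius norm. The second term of $F$ is $2r^2$-Lipschitz, so $F$ is $4r$-Lipschitz.

For a $\lambda$-Lipschitz function $F$ on $\mathrm{SO}(q)$, one has $\PP[F\le\EE F-s]\le\exp\{-c(q-2)s^2/\lambda^2\}$ \citep[Theorem 5.17]{Mec}. Choose $r_0$ so that the error $Cr^3$ is at most $r^2/20$. The claim follows on taking $s=r^2/20$.

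(ii) Let $v_1,v_2$ be the rows of $L_{[2]}$, normalised to unit length. The two correlations are the cosines of the angle between $v_1$ and $v_2$ in the inner products given by $Y_{[2]}$ and $I_2$. Let $y_1\ge y_2\ge e^{-1}$ be the eigenvalues of $Y_{[2]}$. Write $Y_{[2]}=y_2(I_2+A)$ with $0\preceq A\preceq(y_1/y_2-1)I_2$. Then the two cosines differ by at most $2(y_1/y_2-1)\le2e(y_1-y_2)$.

Now $(y_1-y_2)^2=(Y_{11}-Y_{22})^2+4Y_{12}^2$. A rotation of the first two coordinates shows that $(Y_{11}-Y_{22})/2$ has the law of $Y_{12}$. It therefore suffices to bound $\EE Y_{12}^4$. If $o_1,o_2$ are the first two rows of $O$, then $Y_{12}=o_1^\top(e^H-I_q)o_2$. Given $o_1$, the vector $o_2$ is uniform on the unit sphere of $o_1^\perp$. The fourth moments of the uniform law on a sphere give
\[
\EE Y_{12}^4\le\frac{3\,\EE|(e^H-I_q)o_1|^4}{(q-1)^2}\le\frac{9\,\|e^H-I_q\|_F^4}{q^2(q-1)^2}.
\]
Since $\|e^H-I_q\|_F\le2r$, the result follows. \qed

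\section{Proof of Lemma~\ref{lem:adapted}}
\label{app:adapted}

Relabel the non-empty blocks $t_1,z_1,\dots,t_q,z_q$, in this order, as $y_1,\dots,y_n$. Let $e_k$ be the component of $e$ in block $k$, which depends only on $y_1,\dots,y_k$. Put $g_k=e_k\cdot\nabla_kU-\dv_ke_k$. Each $g_k$ is centred and has at most linear growth, so it lies in $L^2(\Pi)$.

For $k<l$, integrate by parts in $y_l$. Since $e_k$ does not depend on $y_l$,
\[
\EE[g_kg_l]=\EE[e_l\cdot\nabla_lg_k]=\EE\,\nabla^2U[e_k,e_l].
\]
For $k=l$, the Jacobian $\nabla_ke_k$ is symmetric, and two integrations by parts give Bochner's identity
\[
\EE g_k^2=\EE\,\nabla^2U[e_k,e_k]+\EE\|\nabla_ke_k\|_F^2.
\]
Thus $\EE(\nabla^*e)^2=\EE\,\nabla^2U[e,e]+\sum_k\EE\|\nabla_ke_k\|_F^2$. By \eqref{eq:U}, we have $\nabla^2U[e,e]\ge|e|^2+\sum_j(\nu_{j0}-1)\alpha_j^2/t_j^2$. This proves the inequality.

For density, let $f\in L^2(\Pi)$ be orthogonal to every $\nabla^*e$. We show that $f$ is constant by removing one block at a time, starting from the last. Suppose that $f$ depends only on $y_1,\dots,y_k$. The marginal density $p$ of these blocks is positive and $C^1$, by differentiation under the integral sign. Orthogonality to $g_k$ reads $\int f\,\dv_k(pe_k)=0$. Take test functions of product form from a countable dense family. For almost every $(y_1,\dots,y_{k-1})$, the same identity then holds as an integral over $y_k$ alone.

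If $y_k=t_j$, then $\int f\,(p\alpha)'\,\dif t_j=0$ for all test functions $\alpha$, so $f$ is constant in $t_j$.

If $y_k=z_j$, then $\Delta(fp)=\dv(f\nabla p)$ in the sense of distributions on $\RR^{w_j}$. The right side lies in $H^{-1}_{\mathrm{loc}}$, so $fp$, and hence $f$, lies in $H^1_{\mathrm{loc}}$. Therefore $\int p\,\nabla f\cdot\nabla\psi=0$ for all compactly supported $\psi\in H^1$. Taking $\psi=\zeta^2f$, for a smooth cut-off $\zeta$, gives $\int\zeta^2|\nabla f|^2p\le4\int f^2|\nabla\zeta|^2p$. Let $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$. Then $f$ is constant in $z_j$, which completes the induction. \qed

\section{Proof of Lemma~\ref{lem:frame}}
\label{app:frame}

Omit the index $j$. The matrix $B:=\tilde R_jB_j$ is lower triangular with positive diagonal. By Lemma~\ref{lem:cond}, the conditional law of $\Phi:=BB^\top$ is a mixture of laws in $\cC_w(\delta,\kappa)$ with scale $I_w$. It suffices to treat one such law. Then $B$ has density proportional to
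\[
\prod_{i=1}^wB_{ii}^{\nu_i-1}\,e^{-V(B)},\qquad\nu_i=\delta+w-i,
\]
where $V$ is even in each column and has Hessian between $I$ and $\kappa I$.

\emph{The columns of $B$ are not too long.} Condition on the other columns and on the direction $\omega$ of $\tilde b_i$. The length $\rho=|\tilde b_i|$ has density proportional to $\rho^{\nu_i+w-i-1}e^{-V(\rho\omega)}$. The function $V(\rho\omega)-\rho^2/2$ is even and convex in $\rho$, hence non-decreasing for $\rho\ge0$. So $|\tilde b_i|^2$ is stochastically smaller than $\chi^2_{\nu_i+w-i}$. As $w-i\le\nu_i$,
\begin{equation}
\label{eq:long}
\EE\exp(|\tilde b_i|^2/4)\le2^{\nu_i}.
\end{equation}

\emph{The rows of $B^{-1}$ are small in each fixed direction.} We claim that, for $|v|\le1$ and $1\le k\le w$,
\begin{equation}
\label{eq:short}
S_k:=\sum_{i\le k}(a_i\cdot v)^2\quad\text{is stochastically smaller than}\quad\kappa/\chi^2_{\nu_k}.
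\end{equation}
Only the first $k$ coordinates of $v$ enter, so we may take $v$ to be a unit vector in $\RR^k$. Then $S_k=v^\top(\Phi_{[k]})^{-1}v$.

Choose an orthonormal basis of $\RR^w$ whose first $k-1$ vectors span $\RR^k\cap v^\perp$ and whose last vector is $v$. In this basis the law of $\Phi$ still belongs to $\cC_w(\delta,\kappa)$ with scale $I_w$. Let $B'$ be its Cholesky factor in the new basis. The quantity $1/S_k$ is the Schur complement of the last coordinate with respect to the first $k-1$. Hence $1/S_k=|y|^2$, where $y=(B'_{wk},\dots,B'_{ww})$.

Condition on all other entries of $B'$, and give the last entry $y_w=B'_{ww}$ an independent random sign. The potential is even in the last column. So $y$ has density proportional to
\[
|y_w|^{\delta-1}e^{-\kappa|y|^2/2}F(y)\qquad\text{on }\RR^{w-k+1},
\]
where $F$ is log-convex by the upper Hessian bound. The density of $\rho=|y|$ is thus proportional to
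\[
\rho^{\nu_k-1}e^{-\kappa\rho^2/2}\int_{|\omega|=1}|\omega_w|^{\delta-1}F(\rho\omega)\,\dif\omega.
\]
The integral is an even convex function of $\rho$, hence non-decreasing for $\rho\ge0$. So $|y|^2$ is stochastically larger than $\chi^2_{\nu_k}/\kappa$, which proves \eqref{eq:short}.

\emph{Summation over dyadic scales.} For $m\ge1$, let $\mathcal I_m=\{1\le i\le w:2^m\le\nu_i<2^{m+1}\}$. This set has at most $2^m$ elements. Suppose it is non-empty, and let $k$ be its largest element. By \eqref{eq:long} and a union bound,
\[
\PP\Big[\max_{i\in\mathcal I_m}|\tilde b_i|^2>12\cdot2^m+4s\Big]\le e^{-s},\qquad s\ge0.
\]
Hence $\|\max_{i\in\mathcal I_m}\lambda_i^{3/2}\|_{L^5}\le C2^{3m/2}$. For $\nu\ge3$,
\[
\EE(\chi^2_\nu)^{-5/4}=2^{-5/4}\,\Gamma(\tfrac\nu2-\tfrac54)/\Gamma(\tfrac\nu2)\le C\nu^{-5/4}.
\]
Since $\nu_k\ge\delta\ge3$, \eqref{eq:short} gives $\|S_k\|_{L^{5/4}}\le C\kappa2^{-m}$. By H\"older's inequality,
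\[
\EE\sum_{i\in\mathcal I_m}\lambda_i^{3/2}(a_i\cdot v)^2\le C\kappa\,2^{m/2}.
\]
Only scales with $2^m\le\nu_0$ occur, and their contributions add up to at most $C\kappa\nu_0^{1/2}$. Therefore $\EE[v^\top Mv]\le C\kappa$. \qed

\section{Proof of Lemma~\ref{lem:line}}
\label{app:line}

Assume $s_*=0$. Define the $1$-Lipschitz function
\[
m(s)=\begin{cases}s,&s\le-\varepsilon/2,\\-\varepsilon/2,&|s|\le\varepsilon/2,\\s-\varepsilon,&s\ge\varepsilon/2,\end{cases}
\]
and the interval $A_s=[m(s),m(s)+\varepsilon]$, which contains $s$. Any $y\in A_s$ either lies between $0$ and $s$ or satisfies $|y|\le\varepsilon/2$. In both cases $h(y)\le h(s)+2$. Also $|y-s|\le\sigma$. The accepted transition density from $s$ is thus at least $c/\sigma$ on $A_s$, and
\[
\int\!\!\int_{A_s}\big(f(y)-f(s)\big)^2\dif y\,\varpi(\dif s)\le C\sigma\,\cE(f).
\]
Fix a smooth probability density $k$ supported in $[0,1]$, and set
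\[
\tilde f(s)=\frac1\varepsilon\int k\Big(\frac{y-m(s)}{\varepsilon}\Big)f(y)\,\dif y.
\]
This function is bounded and Lipschitz. Since $\int k=1$ and $\int k'=0$, for almost every $s$,
\[
(\tilde f(s)-f(s))^2+\varepsilon^2\tilde f'(s)^2\le\frac C\varepsilon\int_{A_s}\big(f(y)-f(s)\big)^2\dif y.
\]
With norms taken in $L^2(\varpi)$, it follows that
\begin{equation}
\label{eq:smooth}
\|f-\tilde f\|^2+\varepsilon^2\|\tilde f'\|^2\le C\,\frac\sigma\varepsilon\,\cE(f).
\end{equation}
Let $g=\phi h'-\phi'$. The tails of $\varpi$ decay at least exponentially, so the assumptions on $\phi$ and $h$ allow integration by parts without boundary terms. This gives
\[
\|g\|^2=\int\big[(\phi')^2+h''\phi^2\big]\dif\varpi,\qquad
\int gf\,\dif\varpi=\int g\,(f-\tilde f)\,\dif\varpi+\int\phi\tilde f'\,\dif\varpi.
\]
Cauchy--Schwarz and \eqref{eq:smooth} complete the proof. \qed

\end{document}
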